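# Conserved Odds: A Short Proof That Qualification Rate Disparities Persist

Claude

*Autonomous unpublished manuscript*

## Abstract

Raab and Liu (2021) model isolated groups whose qualification rates follow the replicator equation in response to a repeatedly retrained, group-independent classifier. Their main theorem says that an initial disparity between groups survives in the infinite-time limit if the system approaches an internal equilibrium. Their proof rests on a linear stability analysis. We replace that analysis with one identity: every update multiplies the odds of qualification in all groups by the same factor, so odds ratios between groups never change. Taking a limit gives the theorem. We also treat its formal hypothesis, a vanishing fitness difference, which admits trajectories tending to the boundary. The conclusion then still holds unless the whole population tends to full qualification, and we determine exactly which parameters allow this exception.

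## 1 Introduction

Classifiers that allocate loans, jobs, or admissions also change the rewards for becoming qualified. A rule that treats groups alike today must therefore be judged in part by its effect on their future qualification rates.

Raab and Liu [1] showed that equal treatment can sustain inequality even between groups that differ only in size and initial qualification rate. Write $W_1, W_0$ for the fitnesses of qualification and non-qualification, and $D$ for the vector of differences between group qualification rates. Their main result [1, Theorem 10] states that a trajectory approaching an internal equilibrium satisfies, for every $p\ge1$ and every time $t$,

$$
\|D[t]\|_p=0\iff\lim_{t'\to\infty}\|D[t']\|_p=0. \tag{P}
$$

They formalize the hypothesis as $W_1-W_0\to0$, and in the proof they read it as convergence to the stable equilibrium hyperplane.

That proof uses a change of coordinates, a finite-time persistence theorem, and the eigenvectors of a Jacobian computed through eight lemmas. It then passes from the linearized system to the true one by first-order approximation. We show that none of these steps is needed.

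### 1.1 Our contributions

Our first contribution is a proof of (P) that consists of one division (Theorem 2) and one limit (Theorem 3). It involves no derivatives or approximations. It requires only that the global qualification rate have a limit point strictly between 0 and 1, so it covers stable equilibria, unstable equilibria, and cycles alike.

Our second contribution is to settle the statement under the literal hypothesis $W_1-W_0\to0$. A further short argument gives (P) unless everyone becomes qualified in the limit (Theorem 4). This proviso cannot be dropped, because the literal statement is false for one degenerate family of parameters. We identify that family exactly, and for all other parameters the proviso holds automatically (Theorem 5).

Finally, in Section 4, we note that the same identity determines the limiting state, even after a large temporary subsidy.

### 1.2 Related work

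The model and the persistence theorem belong to Raab and Liu [1], who build on the classifier of Coate and Loury [2] and the group-level response models of Mouzannar et al. [3]. Chen et al. [4] use the model to evaluate fairness bounds under distribution shift, and Yin et al. [5] use it as an environment for reinforcement learning. We know of no earlier proof of the theorem other than that of [1].

Our main tool is classical. Tracking the ratio of two types, which selection multiplies by their relative fitness, goes back at least to Haldane [6]. Its continuous-time counterpart is the quotient rule for the replicator equation [7]. The closest use we know is by Hashimoto [8, Section 2.1], for one population playing two games. There a conserved cross-ratio determines which point on a line of equilibria an orbit reaches. What we add is the application to the theorem of [1] and the analysis of its boundary cases.

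## 2 Formulation

*Proofs are collected in Appendix B. They invoke no result of [1].*

We recall the model of [1], whose running example is a bank lending to isolated communities. Each agent has a **group** $G\in\{1,\dots,n\}$ with $n\ge2$, a **qualification** $Y\in\{0,1\}$, and a real **feature** $X$, such as a credit score. Group $g$ makes up a fraction $\mu_g>0$ of the population. The group and global **qualification rates** are

$$
s_g:=\Pr(Y=1\mid G=g),\qquad \bar s:=\sum_g\mu_gs_g. \tag{1}
$$

**Assumption 1.** Every $s_g$ lies in $(0,1)$.

**Assumption 2.** Given $Y=y$, the feature has the same density $q_y$ in every group. Both densities are positive and continuous, and $q_1/q_0$ is strictly increasing.

**Assumption 3.** The classifier chooses $\hat Y=\pi(X)\in\{0,1\}$ to maximize the expectation of a utility $V_{Y\hat Y}$, where $V_{0\hat0}>V_{0\hat1}$ and $V_{1\hat1}>V_{1\hat0}$.

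Accepting the feature value $x$ instead of rejecting it changes the integrand of the expected utility by

$$
(V_{1\hat1}-V_{1\hat0})\,\bar s\,q_1(x)-(V_{0\hat0}-V_{0\hat1})(1-\bar s)\,q_0(x).
$$

This vanishes for at most one $x$. Up to a null set, the classifier therefore accepts exactly the set

$$
A(\bar s):=\{x:\bar s\,q_1(x)>\xi(1-\bar s)\,q_0(x)\},\qquad
\xi:=\frac{V_{0\hat0}-V_{0\hat1}}{V_{1\hat1}-V_{1\hat0}}>0. \tag{2}
$$

### 2.1 Time-dependence

Time $t=0,1,2,\dots$ is written in square brackets. The parameters $\mu$, $q$, and $V$ are fixed. As in [1, Assumption 7], the assumptions above are in force at every step, so the classifier is retrained each time.

### 2.2 Replicator dynamics

Agents imitate successful members of their own group, which gives the **replicator equation**

$$
s_g[t+1]=\frac{s_g[t]\,W_1[t]}{s_g[t]\,W_1[t]+(1-s_g[t])\,W_0[t]}. \tag{3}
$$

**Assumption 4.** The **fitness** $W_y$ is the expected payoff $U_{y\hat Y}$ of an agent with qualification $y$. The payoffs are nonnegative constants common to all groups, with $U_{1\hat1}>U_{1\hat0}$ and $U_{0\hat1}\ne U_{0\hat0}$.

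Both fitnesses are positive along a trajectory, since otherwise (3) would be undefined or would violate Assumption 1. By Assumption 2, they are the same in every group:

$$
W_y(\bar s)=U_{y\hat0}+b_y\int_{A(\bar s)}q_y,\qquad b_y:=U_{y\hat1}-U_{y\hat0}. \tag{4}
$$

Equations (2) and (4) make sense for all $\bar s\in[0,1]$, with $A(0)=\varnothing$ and $A(1)=\mathbf R$. By dominated convergence, $W_y$ is continuous on $[0,1]$. Its values at the endpoints are

$$
W_y(0)=U_{y\hat0},\qquad W_y(1)=U_{y\hat1}. \tag{5}
$$

## 3 Dynamics

We measure disparity as in [1], but follow its evolution through odds.

**Definition 1.** Let $D:=(s_1-s_2,\dots,s_{n-1}-s_n)$. For $p\ge1$, the **$p$-total qualification rate disparity** is $\|D\|_p$. The **odds** of qualification in group $g$ are $o_g:=s_g/(1-s_g)$.

**Theorem 2 (Conservation).** *Under (3), the odds satisfy*

$$
o_g[t+1]=\frac{W_1[t]}{W_0[t]}\,o_g[t]. \tag{6}
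$$

*Hence, for any groups $g,h$, the following quantity is constant in time:*

$$
\kappa_{gh}:=\frac{o_g}{o_h}-1=\frac{s_g-s_h}{s_h(1-s_g)}. \tag{7}
$$

In the banking example, a community that starts with twice another's odds of repayment keeps twice its odds forever. A nonzero numerator in (7) can tend to zero only if the denominator does too, and this forces the state toward the boundary.

### 3.1 Equilibrium

By (6), an interior state is stationary exactly when $W_1(\bar s)=W_0(\bar s)$. The interior equilibria thus form **equilibrium hyperplanes** $\bar s=z$ with $0<z<1$.

**Theorem 3 (Persistence of disparity).** *If $\bar s[t]$ has a limit point in $(0,1)$, then (P) holds. In particular, (P) holds whenever the state approaches an equilibrium hyperplane.*

This contains the theorem of Raab and Liu in the sense in which they prove and apply it. Their formal hypothesis is weaker than approach to an equilibrium hyperplane, since $W_1-W_0$ may also vanish at $\bar s=0$ or $\bar s=1$. The next theorem covers this possibility.

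**Theorem 4.** *If $W_1[t]-W_0[t]\to0$ and $\bar s[t]$ does not converge to 1, then (P) holds.*

### 3.2 The fully qualified limit

If $\bar s\to1$, then every $s_g\to1$, because $\mu_g(1-s_g)\le1-\bar s$. In that case $D\to0$ whatever the initial disparity. So (P) is false for every initially unequal trajectory that Theorem 4 excludes by its second hypothesis. It remains to say when such trajectories exist.

**Theorem 5.** *A trajectory with $W_1-W_0\to0$ and $\bar s\to1$ exists if and only if*

$$
U_{0\hat0}<U_{0\hat1}=U_{1\hat1}\qquad\text{and}\qquad\inf_x\frac{q_1(x)}{q_0(x)}=0. \tag{E}
$$

*Under (E), every interior initial state with $\bar s[0]$ close enough to 1 generates such a trajectory.*

Together, Theorems 4 and 5 show that the implication "$W_1-W_0\to0$ implies (P)" holds for all trajectories precisely when (E) fails.

For an instance of (E), let $q_0,q_1$ be unit-variance Gaussians with means $-1,1$, so that $q_1(x)/q_0(x)=e^{2x}$, and let $U_{y\hat y}=1+\hat y$. All assumptions of [1] on $q$ and $U$ are met. Applicants care only about approval, and qualification always makes approval more likely. Its advantage fades as the bank comes to approve almost everyone.

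## 4 Interventions

Theorem 2 uses only that the fitnesses are shared by all groups. This remains true for any policy satisfying **Equalized Odds** [9], meaning that $\Pr(\hat Y=1\mid Y=y,G=g)$ does not depend on $g$.

**Theorem 6.** *Replace the optimal classifier by any sequence of Equalized Odds policies under which Assumption 1 holds. If $\bar s[t]\to z\in(0,1)$, then*

$$
\lim_{t\to\infty}s_g[t]=\frac{\lambda\,o_g[0]}{1+\lambda\,o_g[0]},
$$

*where $\lambda$ is the unique positive solution of*

$$
\sum_h\mu_h\frac{\lambda\,o_h[0]}{1+\lambda\,o_h[0]}=z. \tag{8}
$$

In particular, every strict inequality between initial qualification rates remains strict in the limit.

Raab and Liu conclude from a first-order calculation that a small temporary shift of the common threshold, which they call a universal subsidy, has no lasting effect [1, Theorem 14 and the discussion after it]. They leave room for a large subsidy to act through the nonlinear response. By Theorem 6, if the system returns to its original hyperplane, it returns to its original state, however large the subsidy was.

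## 5 Discussion and limitations

Disparity persists in this model because a shared fitness ratio conserves odds ratios. The classifier can move the state only along a single curve fixed by the initial conditions. Its optimality is needed only for the boundary cases in Theorems 4 and 5.

Like the original theorem, our results do not assert that a trajectory converges. The conservation law also depends on the form of (3). Imitation across groups, spontaneous changes of strategy, or group-specific thresholds generally break it, and we make no claim about those settings.

## References

[1] R. Raab and Y. Liu. Unintended selection: Persistent qualification rate disparities and interventions. *Advances in Neural Information Processing Systems*, 2021. arXiv:2111.01201.

[2] S. Coate and G. C. Loury. Will affirmative-action policies eliminate negative stereotypes? *American Economic Review*, 83(5):1220–1240, 1993.

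[3] H. Mouzannar, M. I. Ohannessian, and N. Srebro. From fair decision making to social equality. *Conference on Fairness, Accountability, and Transparency*, 359–368, 2019.

[4] Y. Chen, R. Raab, J. Wang, and Y. Liu. Fairness transferability subject to bounded distribution shift. arXiv:2206.00129, 2022.

[5] T. Yin, R. Raab, M. Liu, and Y. Liu. Long-term fairness with unknown dynamics. arXiv:2304.09362, 2023.

[6] J. B. S. Haldane. A mathematical theory of natural and artificial selection, Part I, 1924. Reprinted in *Bulletin of Mathematical Biology*, 52:209–240, 1990.

[7] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[8] K. Hashimoto. Multigame effect in finite populations induces strategy linkage between two games. arXiv:1305.7303, 2013.

[9] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *Advances in Neural Information Processing Systems*, 2016.

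## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $\mu_g,\ s_g,\ o_g$ | Relative size, qualification rate, and odds of group $g$ |
| $\bar s$ | Global qualification rate |
| $D$ | Vector of consecutive differences $s_g-s_{g+1}$ |
| $\kappa_{gh}$ | Conserved quantity $o_g/o_h-1$ |
| $q_y$ | Feature density given $Y=y$ |
| $V,\ \xi,\ A$ | Classifier's utilities, cost ratio, and acceptance set |
| $U,\ b_y,\ W_y$ | Agents' payoffs, gain from acceptance, and fitness |

## Appendix B: Proofs

### Proof of Theorem 2

**Statement.** The odds obey (6), and each $\kappa_{gh}$ is constant in time.

*Proof.* By (3), $s_g[t+1]$ and $1-s_g[t+1]$ are fractions with the same denominator and with numerators $s_g[t]W_1[t]$ and $(1-s_g[t])W_0[t]$. Dividing gives (6). The factor $W_1/W_0$ is common to all groups, so it cancels from $o_g/o_h$. ∎

### Proof of Theorem 3

**Statement.** If $\bar s[t]$ has a limit point $z\in(0,1)$, then (P) holds.

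*Proof.* If $D[t]=0$, then every $\kappa_{gh}$ is zero, so $D=0$ at all times by (7).

Conversely, suppose $D\to0$, and take a subsequence of times along which $\bar s\to z$. Since $|s_g-\bar s|\le\|D\|_1$, every $s_g$ tends to $z$ along it. Taking this limit in (7) gives

$$
\kappa_{gh}=\frac{z-z}{z(1-z)}=0.
$$

Hence $D=0$ at all times. ∎

### Proof of Theorem 4

**Statement.** If $W_1-W_0\to0$ and $\bar s\not\to1$, then (P) holds.

*Proof.* By Theorem 3, it suffices to show that $\bar s$ has a limit point in $(0,1)$. Suppose it has none. Since $\bar s\not\to1$, the value 0 is a limit point.

As $\bar s$ is always positive, there are then infinitely many times $t$ at which $\bar s[t+1]$ is smaller than every earlier value. Along these times $\bar s[t+1]\to0$, and $W_1[t]<W_0[t]$ by (6). Pass to a subsequence of them along which $\bar s[t]$ converges. Its limit is 1 or 0.

*The limit is 1.* Then every $s_g[t]\to1$, while $W_1[t]\to U_{1\hat1}>0$ by (5) and $W_0$ is bounded. So (3) gives $\bar s[t+1]\to1$, a contradiction.

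*The limit is 0.* Then $W_1-W_0\to0$ and (5) give $U_{1\hat0}=U_{0\hat0}$. By (4), (2), and $b_1>0$,

$$
W_1-W_0=\int_{A(\bar s)}(b_1q_1-b_0q_0)\ \ge\ \Big(b_1\xi\,\frac{1-\bar s}{\bar s}-b_0\Big)\int_{A(\bar s)}q_0 .
$$

The right side is nonnegative for small $\bar s$, contradicting $W_1[t]<W_0[t]$. ∎

### Proof of Theorem 5

**Statement.** A trajectory with $W_1-W_0\to0$ and $\bar s\to1$ exists only under (E). Under (E), every interior initial state with $\bar s[0]$ close enough to 1 generates one.

*Proof.* For $z\in(0,1)$, the rejection set is

$$
R(z):=\mathbf R\setminus A(z)=\{x:q_1(x)/q_0(x)\le\xi(1-z)/z\}.
$$

If $U_{1\hat1}=U_{0\hat1}$, then (4) gives

$$
W_1(z)-W_0(z)=\int_{R(z)}(b_0q_0-b_1q_1). \tag{9}
$$

Suppose first that $W_1-W_0\to0$ and $\bar s\to1$. Then $U_{1\hat1}=U_{0\hat1}$ by (5). Since $\bar s<1$, the global rate rises at infinitely many times, and at those times (9) is positive by (6). This requires $b_0>0$ and $R(\bar s)\ne\varnothing$. The latter gives $\inf q_1/q_0\le\xi(1-\bar s)/\bar s$, and this bound tends to 0. Thus (E) holds.

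Now assume (E). Choose $\sigma\in(0,1)$ such that $W_0(z)>0$ and $b_1\xi(1-z)/z<b_0$ for all $z\in[\sigma,1)$. For such $z$, the set $R(z)$ contains an interval and the integrand in (9) is positive on $R(z)$. Hence $W_1(z)>W_0(z)>0$.

By (6), an interior state with $\bar s[0]\ge\sigma$ therefore stays interior, and $\bar s$ increases to a limit $\ell$. If $\ell<1$, then $W_1/W_0\to W_1(\ell)/W_0(\ell)>1$, so all odds tend to infinity and $\bar s\to1$, a contradiction. Hence $\ell=1$, and (5) gives $W_1-W_0\to0$. ∎

### Proof of Theorem 6

**Statement.** Under Equalized Odds policies with $\bar s\to z\in(0,1)$, the state converges to the point determined by (8).

*Proof.* The fitnesses are common to all groups, so (6) gives $o_g[t]=\lambda_t\,o_g[0]$ with $\lambda_t:=\prod_{k<t}W_1[k]/W_0[k]$. The left side of (8), viewed as a function $f(\lambda)$, is a continuous increasing bijection from $(0,\infty)$ to $(0,1)$, and $f(\lambda_t)=\bar s[t]$. Hence $\lambda_t\to f^{-1}(z)$, and the formula for the limit follows from $s_g=o_g/(1+o_g)$. ∎
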